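# A Short Stability Proof for Axis–Angle Attitude Control Laws: Two Energies and One Inequality

Claude

*Autonomous unpublished manuscript*

***Abstract*—Gonçalves, Bena, and Pérez-Arancibia introduced two axis–angle attitude control laws for rigid bodies and proved that each makes the unique *closed-loop* (CL) equilibrium uniformly asymptotically stable. Their analysis uses one Lyapunov function per law, an auxiliary small constant, and two matrix-definiteness conditions. In this paper, we give a single shorter proof for both laws, in the same setting: an exact model, unsaturated torque, smooth references, and arbitrary positive scalar gains. We evaluate the mechanical energy at the angular-velocity error and again at a shifted velocity. The first energy dissipates the velocity error and the second dissipates the attitude error. No auxiliary constant, matrix test, or invariance principle is needed, and the outcome is an explicit exponential bound on the whole range of operation. A further sign argument extends the bound to all Carathéodory solutions, provided that the law uses a unit Euler axis when the rotational error equals $2\pi$ rad.**

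## I. Introduction

Stability proofs for proportional–derivative attitude controllers usually start from the mechanical energy, whose derivative is only negative semidefinite. They then either invoke LaSalle's invariance principle [1], [2] or add a small cross term and check that the resulting quadratic forms are definite [3], [4]. Gonçalves, Bena, and Pérez-Arancibia [5] take the second route for two laws whose proportional effort grows with the rotational error over the range $[0,2\pi)$. Their main result, Propositions 1 and 2 of [5], states that the unique CL equilibrium is uniformly asymptotically stable for each law and all positive gains. A later paper [6] treats a larger class of proportional terms, but it adds a term to the controller and restricts the gains.

In this paper, we prove both propositions of [5] with one computation. The shift of the velocity on which it rests is the classical Liénard substitution for damped oscillators. Energies with a shifted velocity appear in [6] and, closest to the form used here, in the work of Alimisis *et al.* [7] on Riemannian optimization. Our observation is that, for the laws of [5], shifting by *exactly the damping gain times the rotation vector* leaves no indefinite term to be dominated, however large the rotational error. Moreover, when a solution reaches the discontinuity at $2\pi$ rad, the resulting Lyapunov function can only jump downward. For Carathéodory solutions, this turns the result of [5] into a global exponential estimate.

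Section II recalls the CL dynamics. Section III contains the proof, in which Lemma 1 and Proposition 1 recover the result of [5] and Proposition 2 gives the extension. Section IV compares the argument with earlier ones, and Section V concludes.

***Notation–***

1. Bold symbols denote vectors, matrices, and quaternions, and $\|\cdot\|$ is the Euclidean norm.
2. $\mathcal S^3$ is the sphere of unit quaternions, $\otimes$ is the quaternion product, and $\times$ is the cross product.
3. Error variables carry no subscript. Our $\boldsymbol q$, $\boldsymbol\omega$, $\Theta$, and $\boldsymbol u$ are the variables marked with the subscript "e" in [5].

## II. Background

A rigid body with inertia matrix $\boldsymbol J$, attitude $\boldsymbol q_{\rm b}\in\mathcal S^3$, and angular velocity $\boldsymbol\omega_{\rm b}$ obeys

$$
\dot{\boldsymbol q}_{\rm b}=\tfrac12\,\boldsymbol q_{\rm b}\otimes\begin{bmatrix}0\\ \boldsymbol\omega_{\rm b}\end{bmatrix},\qquad
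\boldsymbol J\dot{\boldsymbol\omega}_{\rm b}=\boldsymbol\tau-\boldsymbol\omega_{\rm b}\times\boldsymbol J\boldsymbol\omega_{\rm b}.
$$

Let $\boldsymbol q_{\rm d}$ be a smooth attitude reference, and let $\boldsymbol\omega_{\rm d}$ be its angular velocity written in the coordinates of the actual body. The tracking errors are $\boldsymbol\omega=\boldsymbol\omega_{\rm d}-\boldsymbol\omega_{\rm b}$ and

$$
\boldsymbol q=\boldsymbol q_{\rm b}^{-1}\otimes\boldsymbol q_{\rm d}
=\begin{bmatrix}m\\ \boldsymbol n\end{bmatrix}
=\begin{bmatrix}\cos\frac\Theta2\\ \boldsymbol u\sin\frac\Theta2\end{bmatrix},
$$

where $\Theta\in[0,2\pi]$ and the unit vector $\boldsymbol u$ is the Euler axis. The laws of [5] are

$$
\boldsymbol\tau=\boldsymbol J\left[k_\Theta\boldsymbol p+k_\omega\boldsymbol\omega+\dot{\boldsymbol\omega}_{\rm d}\right]+\boldsymbol\omega_{\rm b}\times\boldsymbol J\boldsymbol\omega_{\rm b},
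\qquad \boldsymbol p=f(\Theta)\boldsymbol u,
$$

with constant gains $k_\Theta,k_\omega>0$ and

$$
f(\Theta)=\frac\Theta2\qquad\text{or}\qquad f(\Theta)=2\sin\frac\Theta4. \tag{1}
$$

Because $2a/\pi\le\sin a\le a$ on $[0,\pi/2]$, both choices satisfy

$$
\frac\Theta\pi\le f(\Theta)\le\frac\Theta2,\qquad 0\le\Theta\le2\pi. \tag{2}
$$

The error quaternion evolves as $\dot{\boldsymbol q}=\frac12[0\ \ \boldsymbol\omega^T]^T\otimes\boldsymbol q$. In components, the CL systems (8) and (10) of [5] are therefore

$$
\dot m=-\tfrac12\boldsymbol n^T\boldsymbol\omega,\qquad
\dot{\boldsymbol n}=\tfrac12\left(m\boldsymbol\omega+\boldsymbol\omega\times\boldsymbol n\right),\qquad
\dot{\boldsymbol\omega}=-k_\Theta\boldsymbol p-k_\omega\boldsymbol\omega. \tag{3}
$$

The *range of operation* is $\Theta<2\pi$. It excludes only the *antipode*, $\boldsymbol q=[-1\ 0\ 0\ 0]^T$. On this range, the *rotation vector*

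$$
\boldsymbol x=\Theta\boldsymbol u
$$

is the usual smooth exponential coordinate for $\boldsymbol q$. Also, $\boldsymbol p$ is smooth in $\boldsymbol x$, since $f(\Theta)/\Theta$ is even and analytic. Hence, solutions of (3) are smooth and unique while $\Theta<2\pi$.

## III. Two Energies for the Axis–Angle Control Laws

### A. Equilibria of the Closed-Loop Systems

Since $\|\dot{\boldsymbol q}\|=\frac12\|\boldsymbol\omega\|$, an equilibrium has $\boldsymbol\omega=\boldsymbol 0$. Then (3) gives $\boldsymbol p=\boldsymbol 0$, and (2) gives $\Theta=0$. The only equilibrium is thus $\boldsymbol q^*=[1\ 0\ 0\ 0]^T$, $\boldsymbol\omega^*=\boldsymbol 0$. We measure the deviation from it by

$$
N=\|\boldsymbol\omega\|^2+k_\Theta\Theta^2 .
$$

As $\|\boldsymbol q-\boldsymbol q^*\|=2\sin\frac\Theta4$, (2) shows that $N$ is within constant factors of the squared Euclidean distance to the equilibrium.

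### B. Kinematics of the Rotation Vector

For rotations about a fixed axis, $\dot{\boldsymbol x}=\boldsymbol\omega$. For general rotations, we need only the following substitute. It is the spherical case of the standard comparison for the squared distance (cf. [7, Lemma 2]), and we prove it directly.

**Lemma 1.** *Along any solution of (3), while $\Theta<2\pi$,*

$$
\boldsymbol x^T(\dot{\boldsymbol x}-\boldsymbol\omega)=0\qquad\text{and}\qquad\boldsymbol\omega^T(\dot{\boldsymbol x}-\boldsymbol\omega)\le0. \tag{4}
$$

*Proof.* At $\Theta=0$, we have $\dot{\boldsymbol x}=2\dot{\boldsymbol n}=\boldsymbol\omega$. Otherwise, put $w=\boldsymbol u^T\boldsymbol\omega$. The first equation of (3) says that $\dot\Theta=w$, so $\boldsymbol x^T\dot{\boldsymbol x}=\Theta\dot\Theta=\boldsymbol x^T\boldsymbol\omega$. Substituting $\boldsymbol n=\boldsymbol u\sin\frac\Theta2$ into the second equation and multiplying by $\boldsymbol\omega^T$ gives

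$$
\boldsymbol\omega^T\dot{\boldsymbol u}\,\sin\tfrac\Theta2+\tfrac12mw^2=\tfrac12m\|\boldsymbol\omega\|^2 .
$$

Therefore,

$$
\boldsymbol\omega^T\dot{\boldsymbol x}=w^2+\Theta\,\boldsymbol\omega^T\dot{\boldsymbol u}
=w^2+\left(\tfrac\Theta2\cot\tfrac\Theta2\right)\left(\|\boldsymbol\omega\|^2-w^2\right)\le\|\boldsymbol\omega\|^2,
$$

because $w^2\le\|\boldsymbol\omega\|^2$ and $a\cot a\le1$ on $(0,\pi)$. $\square$

### C. Stability Analysis

Define the potential $F(\Theta)=\int_0^\Theta f(a)\,da$, the shifted velocity $\boldsymbol s=\boldsymbol\omega+k_\omega\boldsymbol x$, and the two energies

$$
E=\tfrac12\|\boldsymbol\omega\|^2+k_\Theta F(\Theta),\qquad
H=\tfrac12\|\boldsymbol s\|^2+k_\Theta F(\Theta).
$$

The next statement contains Propositions 1 and 2 of [5].

**Proposition 1.** *Let $k_\Theta,k_\omega>0$, let $f$ be either function in (1), and put $\kappa=\pi\left(\frac32+k_\omega^2/k_\Theta\right)$. Every solution of (3) with $\Theta<2\pi$ on $[t_0,t]$ satisfies*

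$$
N(t)\le\kappa\,e^{-k_\omega(t-t_0)/\kappa}\,N(t_0). \tag{5}
$$

*If $E(t_0)<k_\Theta F(2\pi)$, the solution exists and stays in the range of operation for all $t\ge t_0$. In particular, the equilibrium is uniformly asymptotically stable.*

*Proof.* The gradient of $F(\|\boldsymbol x\|)$ is $\boldsymbol p$, which is a multiple of $\boldsymbol x$. By (4), $\dot F=\boldsymbol p^T\dot{\boldsymbol x}=\boldsymbol p^T\boldsymbol\omega$, and so

$$
\dot E=-k_\omega\|\boldsymbol\omega\|^2. \tag{6}
$$

Next, $\dot{\boldsymbol s}=-k_\Theta\boldsymbol p+k_\omega(\dot{\boldsymbol x}-\boldsymbol\omega)$, and (4) gives $\boldsymbol s^T(\dot{\boldsymbol x}-\boldsymbol\omega)\le0$. Thus,

$$
\dot H\le-k_\Theta\boldsymbol p^T(\boldsymbol s-\boldsymbol\omega)=-k_\omega k_\Theta\,\Theta f(\Theta). \tag{7}
$$

By (2), the sum $V=E+H$ therefore satisfies $\dot V\le-k_\omega N/\pi$. Also, $\Theta^2/\pi\le2F\le\Theta^2/2$ and $0\le\frac12\|\boldsymbol s\|^2\le\|\boldsymbol\omega\|^2+k_\omega^2\Theta^2$, so

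$$
N\le\pi V\le\kappa N. \tag{8}
$$

Hence, $\dot V\le-(k_\omega/\kappa)V$. That is, $e^{k_\omega t/\kappa}V$ is nonincreasing, and (5) follows from (8).

If $E(t_0)<k_\Theta F(2\pi)$, then (6) keeps $\boldsymbol\omega$ bounded and $\Theta$ bounded away from $2\pi$, so the solution continues for all time within the range of operation. This condition holds on a neighborhood of the equilibrium, and the constants in (5) do not depend on $t_0$. Uniform asymptotic stability follows. $\square$

The result of [5] is now proved. The energy condition covers every initial state with $\Theta<2\pi$ and $\boldsymbol\omega=\boldsymbol 0$, but a fast tumble can carry the state to the antipode, where $\boldsymbol q$ does not determine the Euler axis. At that point, we let the law use any *unit* vector $\boldsymbol u$, so that $\|\boldsymbol p\|=f(2\pi)>0$. As in [5], solutions are understood in the sense of Carathéodory: they are locally absolutely continuous and satisfy (3) almost everywhere. The same function $V$ handles these solutions too.

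**Proposition 2.** *Let $k_\Theta$, $k_\omega$, $f$, and $\kappa$ be as in Proposition 1, and let the law use a unit axis at the antipode. Then every Carathéodory solution of (3) satisfies (5) for all $t_0\le t$ in its interval of definition. A solution exists from every state in $\mathcal S^3\times\mathbb R^3$, and every solution extends to all later times. For this notion of solution, the equilibrium is therefore globally exponentially stable.*

*Proof.* Call a time at which $\Theta=2\pi$ a *visit*, and put $g=e^{k_\omega t}\boldsymbol n^T\boldsymbol\omega$. By (3), almost everywhere,

$$
\dot g=e^{k_\omega t}\left(\tfrac12m\|\boldsymbol\omega\|^2-k_\Theta f(\Theta)\sin\tfrac\Theta2\right).
$$

Let $t_1$ be a visit, and let $I$ be an interval around $t_1$, relatively open in the domain of the solution, on which $m<0$. Then $g$ is nonincreasing on $I$ and $g(t_1)=0$.

If $I$ contained another visit, $g$ would vanish between the two. On that subinterval, (3) would give in turn $m\equiv-1$, $\boldsymbol\omega\equiv\boldsymbol 0$, and $\boldsymbol p=\boldsymbol 0$ almost everywhere, contradicting $\|\boldsymbol p\|=f(2\pi)$. The visits thus form a closed set of isolated points, and a compact time interval contains finitely many.

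Away from the visits, expanding $\|\boldsymbol s\|^2$ gives

$$
V=U+k_\omega\boldsymbol x^T\boldsymbol\omega,\qquad
U=\|\boldsymbol\omega\|^2+\tfrac12k_\omega^2\Theta^2+2k_\Theta F(\Theta),
$$

where $U$ is continuous on all of $\mathcal S^3\times\mathbb R^3$. At the visits, define $V=U$; the bounds on $F$ show that (8) still holds. On $I\setminus\{t_1\}$, the product $\boldsymbol x^T\boldsymbol\omega$ has the sign of $g$. Thus, $V\ge U$ just before $t_1$ and $V\le U$ just after it, which yields

$$
\liminf_{t\uparrow t_1}V(t)\ \ge\ V(t_1)\ \ge\ \limsup_{t\downarrow t_1}V(t),
$$

with only one side present at an endpoint of the domain. By the proof of Proposition 1, $e^{k_\omega t/\kappa}V$ is nonincreasing on every interval without visits. It is therefore nonincreasing throughout, and (5) follows from (8). Existence and continuation of solutions are verified in the Appendix. $\square$

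The notion of solution matters in Proposition 2. If the law sets $\boldsymbol p=\boldsymbol 0$ at the antipode, or if the values of $\boldsymbol p$ are convexified in the sense of Filippov, then resting at the antipode is a solution. Proposition 1 is unaffected by either change.

## IV. Comparison with Earlier Arguments

*Small cross terms.* The proofs in [5] add $c(\boldsymbol n^T\boldsymbol n+\boldsymbol n^T\boldsymbol\omega)$ to $E/k_\Theta$. Differentiation produces indefinite terms, which are estimated in one appendix per law, and $c$ is then chosen to make two matrices positive definite. Here, Lemma 1 and the two lines (6) and (7) replace those steps for both laws. In addition, the bounds in [5] involve $\|\boldsymbol n\|$, which tends to zero as $\Theta\to2\pi$, whereas the dissipation guaranteed by (7) grows with $\Theta$.

*The invariance principle.* Identity (6) and LaSalle's theorem give convergence on the set $E<k_\Theta F(2\pi)$. That route relies on the theory of limit sets, gives no rate, and does not apply as it stands to solutions that reach the discontinuity. Stadler *et al.* [2] use LaSalle's theorem for a law that is linear in the rotation vector. They remark that exponential stability could be obtained from a cross term between the rotation vector and the velocity error, with a coefficient determined for $\Theta\le M<2\pi$. Our $V$ contains such a term, but its coefficient is explicit and no cutoff $M$ is required.

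*Linearization.* Near the equilibrium, both systems linearize to $\ddot{\boldsymbol x}+k_\omega\dot{\boldsymbol x}+\frac12k_\Theta\boldsymbol x=\boldsymbol 0$. This is the quickest route to stability in some unspecified neighborhood, but it says nothing about the large rotational errors for which the laws were designed.

*Shifted energies.* In our notation, the Lyapunov function of [6] is a multiple of $\frac12\|\boldsymbol\omega+k_\delta\boldsymbol p\|^2+k_\Theta F$. Its derivative simplifies because that controller contains the additional term $k_\delta\dot{\boldsymbol p}$. The theorem there assumes $k_\delta>0$ and $k_\Theta>k_\delta k_\omega/4$, so it does not cover (3). The functions in [7] combine the velocity with the Riemannian logarithm, as $H$ does, and they are also estimated through the Hessian of the squared distance. That analysis prescribes the damping and assumes that solutions remain in a geodesically uniquely convex set. Neither restriction is needed here.

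## V. Conclusions and Future Research

The stability of the two axis–angle laws of [5] follows from one kinematic lemma and two evaluations of the same energy. For all positive scalar gains, the argument gives an explicit exponential bound on the range of operation. With a unit axis at the antipode, the bound holds for every Carathéodory solution. These results concern the ideal dynamics (3) on $\mathcal S^3\times\mathbb R^3$, and they do not address unwinding, measurement noise, or actuator saturation. A natural next question is whether the two energies also simplify the analysis of switching schemes that select the direction of rotation from the angular velocity.

## Appendix

### Existence and Continuation of Solutions in Proposition 2

Away from the antipode, the vector field is smooth, so local solutions exist. Suppose that the state is at the antipode at time $t_1$. Write $\boldsymbol\omega(t_1)=-\nu\boldsymbol e$, with $\nu\ge0$ and $\|\boldsymbol e\|=1$, and solve the smooth scalar problem

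$$
\ddot\theta=-k_\Theta f(\theta)-k_\omega\dot\theta,\qquad\theta(t_1)=2\pi,\qquad\dot\theta(t_1)=-\nu,
$$

where $f$ is given by (1) on all of $\mathbb R$. Either $\dot\theta(t_1)<0$, or $\dot\theta(t_1)=0$ and $\ddot\theta(t_1)<0$. In both cases, $0<\theta<2\pi$ immediately after $t_1$. On that interval,

$$
m=\cos\tfrac\theta2,\qquad\boldsymbol n=\boldsymbol e\sin\tfrac\theta2,\qquad\boldsymbol\omega=\dot\theta\,\boldsymbol e
$$

satisfy (3). This gives a local Carathéodory solution, whichever unit axis the law uses at the single instant $t_1$.

Finally, extend any given solution to a maximal one, and suppose that its domain has a finite right endpoint $T$. By (5), $\boldsymbol\omega$ is bounded as $t\uparrow T$, and hence so is the right-hand side of (3). The state therefore has a limit at $T$. A local solution from that limit extends it further, contradicting maximality. $\square$
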